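\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Kc}{\mathcal K_c(\mathbb R)}
\newcommand{\dt}{d_\theta}
\DeclareMathOperator{\mi}{mid}
\DeclareMathOperator{\spr}{spr}

\title{A short proof of the consistency of the spatial-type median
for random intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\dt$-median is a robust measure of the location of a random interval.
Sinova and Van Aelst proved that its sample version is strongly consistent
whenever the population median exists and is unique. We give a simpler proof of
this theorem. By the triangle inequality and the strong law of large numbers,
every interval other than the median lies in the hole of a compact ring that
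eventually contains the sample medians. Finitely many such rings confine the
sample medians to any given neighbourhood of the median. Neither convexity nor a
uniform law of large numbers is needed.
\end{abstract}

\section{Introduction}

Many observations are recorded as intervals, for instance ranges of a
fluctuating quantity, censored measurements and summaries of large data sets
\citep[see][]{BD}. Their location is usually described by the mean in the sense
of \citet{Aumann}, which a single outlier can move arbitrarily far. A robust
alternative, modelled on the spatial median, is the interval with the smallest
mean $\dt$-distance to the data \citep{SGV,SV18}. \citet{SV15} proved that this
sample $\dt$-median is strongly consistent. They did so by verifying the five
assumptions of a general theorem of \citet{Huber}.

The theorem can also be reached by two shorter routes. The first rests on
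convexity \citep[see][]{Haberman,Niemiro,HP}, and
\citet[Theorem~1]{Brunel} gives a concise version that covers random intervals.
One upgrades the pointwise convergence of the empirical criterion to uniform
convergence on compact sets. One then bounds the population criterion away from
its minimum on a small sphere, and uses convexity to exclude minimizers outside
that sphere.

The second route is metric, and goes back to the work of \citet{Ziezold} and
\citet{BP} on Fr\'echet means. For medians, the closest work to ours is
\citet[Theorem~2.3 and Corollary~2.5]{Yang}, whose result for proper metric
spaces already includes the interval-valued case. Yang obtains uniform
convergence of the criterion from Wasserstein convergence of the empirical
distribution, and then treats convergent and unbounded subsequences of sample
medians in turn. More general results rely on weak convergence of empirical
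distributions \citep{EJ} or on epi-convergence \citep{Schotz}. These tools can be
replaced by a Lipschitz bound and a countable dense set, but three tasks remain:
to make the criterion converge at all points simultaneously, to show that the
sample medians are bounded, and to identify their cluster points.

In this paper the first task is avoided, and a single inequality does the work of
the other two. It places the sample medians in nonrandom compact rings, and all
that remains is to intersect these. The ingredients are known. The inequality is
the elementary direction of \citet[Proposition~2.2]{Yang}, applied to the
empirical distribution and the functions $\pm\dt(\cdot,K)$. The use of
compactness to reduce a consistency proof to finitely many laws of large numbers
is due to \citet{Wald}. Our contribution is their combination through the rings,
which we have not seen elsewhere.

Section~\ref{sec:median} recalls the metric and the two medians.
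Section~\ref{sec:consistency} contains the theorem and its proof, and
Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{The $\dt$-median of a random interval}\label{sec:median}

We write $\Kc$ for the set of nonempty compact intervals. The interval $K=[a,b]$
has mid-point $\mi K=(a+b)/2$ and spread $\spr K=(b-a)/2$. For a fixed
$\theta>0$, the metric of \citet{BCS} takes the form
\[
\dt(K,L)=\sqrt{(\mi K-\mi L)^2+\theta\,(\spr K-\spr L)^2}.
\]
The map $K\mapsto(\mi K,\sqrt\theta\,\spr K)$ is an isometry onto a closed
Euclidean half-plane. Hence closed bounded subsets of $\Kc$ are compact.

A \emph{random interval} is a Borel measurable map $X$ from a probability space
$(\Omega,\mathcal A,P)$ to $\Kc$. Let $X_1,X_2,\dots$ be independent copies of
$X$, and put
\[
F(K)=E\,\dt(X,K),\qquad F_n(K)=\frac1n\sum_{i=1}^n\dt(X_i,K).
\]

\begin{definition}\label{def:median}
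A \emph{$\dt$-median} of $X$ is a minimizer of $F$ over $\Kc$.
\end{definition}

By the triangle inequality, $F$ is either finite everywhere or infinite
everywhere. It is therefore finite whenever the $\dt$-median exists and is
unique.

\begin{definition}
A \emph{sample $\dt$-median} is a minimizer $M_n$ of $F_n$ over $\Kc$.
\end{definition}

Such a minimizer exists, since $F_n$ is continuous and has bounded sublevel sets.
If there are several, $M_n$ may be any one of them.

\section{Consistency of the sample $\dt$-median}\label{sec:consistency}

We now prove the theorem of \citet{SV15}.

\begin{theorem}\label{thm:main}
If the random interval $X$ has a unique $\dt$-median $M$, then, for any choice of
the sample $\dt$-medians $M_n$,
\[
\lim_{n\to\infty}\dt(M_n,M)=0\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
For each interval $K\ne M$, uniqueness lets us fix a number $r_K$ with
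$F(M)<r_K<F(K)$. The ring
\[
A_K=\{L\in\Kc:\ |\dt(L,K)-F(K)|\le r_K\}
\]
is compact, and $K\notin A_K$ because $F(K)>r_K$. Averaging the triangle
inequalities $|\dt(M_n,K)-\dt(X_i,K)|\le\dt(X_i,M_n)$ over $i\le n$ gives
\begin{equation}\label{eq:key}
|\dt(M_n,K)-F_n(K)|\le F_n(M_n)\le F_n(M).
\end{equation}
By the strong law of large numbers, $F_n(K)\to F(K)$ and $F_n(M)\to F(M)<r_K$
almost surely. Thus, for each fixed $K\ne M$, almost surely $M_n\in A_K$ for all
large $n$.

Let $\varepsilon>0$. The compact sets
$\{L\in A_K:\dt(L,M)\ge\varepsilon\}$, $K\ne M$, have no common point, since such
a point $L$ would differ from $M$ and so belong to $A_L$. Hence finitely many of
them, with nonrandom indices $K_1,\dots,K_m$, have no common point. Almost
surely, for all large $n$ we have $M_n\in A_{K_1}\cap\dots\cap A_{K_m}$, and
therefore $\dt(M_n,M)<\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$
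completes the proof.
\end{proof}

The exceptional null set comes only from the strong law at countably many fixed
intervals. It is therefore the same for all choices of $M_n$, measurable or not.

\begin{remark}
Definition~\ref{def:median} is often extended to random intervals without a first
moment by minimizing
\[
G(K)=E\bigl[\dt(X,K)-\dt(X,[0,0])\bigr],
\]
whose integrand is bounded for each $K$. This centred criterion also appears in
the proof of \citet{SV15}. The theorem remains true if $M$ is the unique
minimizer of $G$, and only the sets $A_K$ have to be changed.

Indeed, for $K\neq M$, inequality \eqref{eq:key} and the strong law give
\[
\dt(M_n,K)\ge F_n(K)-F_n(M)\longrightarrow G(K)-G(M)>0
\quad\text{almost surely.}
\]
For an outer bound we use the familiar majority estimate
\citep[see, e.g.,][Theorem~3.2]{Yang}. Choose $R$ with $P(\dt(X,M)\le R)>3/4$.
Let $p_n$ be the proportion of indices $i\le n$ with $\dt(X_i,M)\le R$, and let
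$t_n=\dt(M_n,M)$. The difference $\dt(X_i,M_n)-\dt(X_i,M)$ is at least $t_n-2R$
for these indices and at least $-t_n$ for the others. Almost surely $p_n\ge3/4$
for all large $n$, and then
\[
0\ge F_n(M_n)-F_n(M)\ge p_n(t_n-2R)-(1-p_n)t_n\ge t_n/2-2R.
\]
So the compact set
\[
A_K=\bigl\{L\in\Kc:\ \dt(L,K)\ge\tfrac12\bigl(G(K)-G(M)\bigr),\
\dt(L,M)\le4R\bigr\}
\]
omits $K$ and almost surely contains $M_n$ for all large $n$. The second
paragraph of the proof now applies unchanged.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We have derived the strong consistency of the sample $\dt$-median from the
triangle inequality, the strong law for real random variables and the finite
intersection property of compact sets. The only property of $\Kc$ that was used
is the compactness of closed bounded sets, so the proof holds word for word in
every metric space with this property. It also covers numerically computed
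medians that satisfy $F_n(M_n)\le\inf F_n+\eta_n$ with $\eta_n\to0$ almost
surely, since this merely adds $\eta_n$ to the right-hand side of
\eqref{eq:key}. Finally, independence entered only through the strong law, so
Birkhoff's ergodic theorem gives the same conclusion for stationary ergodic
sequences of random intervals.

\end{document}
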